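# Meta-Learning with Noisy Labels: A Clean-Set Barrier and How Feature Learning Breaks It

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta reweighting uses a small clean set to decide which labels in a large noisy set a network should fit. The hope is that the two sets together expose noise that the clean set could not expose alone. We prove that this fails in the kernel regime when training is run to convergence. For any clean-set loss and meta step sizes that produce a nonzero signal, some nonzero combination of the $m$ clean kernel sections has the following property: the network memorizes every training label that agrees with it in sign. Under random label flips, the fraction of noisy labels memorized is therefore at least the test error obtainable from $O(m)$ clean examples alone, up to sampling error. This holds however large the noisy set is, and it can keep the test error bounded away from zero. The proof rests on a conservation law for the sample weights. We then show that feature learning removes the barrier. For one two-layer network and one algorithm, large initialization memorizes at least a $1/2-o(1)$ fraction of the noisy labels whenever $m=o(n)$, where $n$ is the number of training examples. With small initialization, a single clean example removes all of them permanently.

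## 1 Introduction

Over-parameterized networks can fit arbitrary labels, including corrupted ones (Zhang et al., 2017). Meta reweighting tries to prevent this. It gives each training example a weight and adjusts the weights by differentiating the loss on a small trusted set (Ren et al., 2018; Shu et al., 2019). The method is meant for the case in which the trusted set is too small to solve the task by itself.

Two results frame what is known. Zhai et al. (2023) proved that in wide networks, reweighting ends at essentially the same predictor as empirical risk minimization (ERM) if all weights converge to positive limits. Zhang, Holtz, Mishne and Cloninger (2025) pointed out that meta reweighting falls outside this result, because it drives weights to zero. In the neural tangent kernel (NTK) regime they describe an early phase that separates clean from noisy examples, a filtering phase, and a post-filtering phase for which they give no guarantee.

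Their main theorem assumes that the kernel is positive within classes and negative across classes. Under that assumption, one clean example already classifies everything correctly. This leaves two questions. Which noisy labels does the network fit in the end? Can meta reweighting reject noise that the clean set cannot recognize alone?

We answer both questions without a separation assumption. Our contributions are as follows.

- **The outcome of the post-filtering phase.** A single classifier in the span of the clean kernel sections accounts for all rejected labels: every label it endorses is memorized (Theorem 1). In wide networks the kernel is the NTK. In general networks it is the tangent kernel at the limit.
- **A barrier in the kernel regime.** On every distribution, the memorized fraction of the noise is at least the error of the best classifier in this span, up to sampling error (Theorem 2). Additional noisy data does not help, and the test error need not tend to zero (Theorem 3). This extends the negative result of Zhai et al. to learned weights that vanish.
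- **Feature learning breaks the barrier.** Changing only the initialization scale reduces the number of clean examples needed from $\Omega(n)$ to one (Theorem 4). On the same task, a learner that uses only the clean set can need $\Omega(n)$ examples.

Appendix A discusses earlier work.

### 1.1 Notations

The training inputs are $X=(x_1,\dots,x_n)$, with observed labels $y_i\in\{\pm1\}$ and true labels $y_i^*$. Example $i$ is *noisy* if $y_i\ne y_i^*$. The clean set is $\{(x_j^v,y_j^v)\}_{j=1}^m$, with inputs $X^v$.

For a model $f_\theta$, let $u_i(\theta)=f_\theta(x_i)-y_i$ and $l_i=u_i^2/2$. The matrix $J(\theta)$ has columns $\nabla_\theta f_\theta(x_i)$. We write $u_t=u(\theta_t)$ and $W_t=\operatorname{diag}(w_t)$. Unmarked norms are Euclidean or operator norms. The constants $c,C>0$ are absolute unless stated otherwise.

Given a kernel $K$ and $\lambda\in\mathbb R^m$, define
$$g_\lambda(x)=\sum_{j=1}^m\lambda^jK(x,x_j^v).$$
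We say that $g_\lambda$ *endorses* label $i$ if $y_ig_\lambda(x_i)>0$. We say that $f$ *memorizes* label $i$ if $y_if(x_i)\ge1$.

## 2 Background and Meta Reweighting Framework

We use the three-step iteration of Zhang et al. (2025), but leave the clean-set objective unspecified. The initial weights are any $w_0\in[0,1]^n$.

**Pseudo update step.** Set $\widehat\theta_t=\theta_t-\eta J(\theta_t)W_tu_t$. We also allow $\widehat\theta_t=\theta_t$, as in Ren et al. (2018).

**Reweighting parameter update.** Let $\mathcal L$ be a differentiable function of the $m$ predictions on the clean set. By the chain rule, a meta-gradient step of size $\alpha$ changes weight $i$ by
$$h_t^i=\big(y_i-f_{\theta_t}(x_i)\big)\sum_{j=1}^m\lambda_t^j\,\big\langle\nabla f_{\theta_t}(x_i),\nabla f_{\widehat\theta_t}(x_j^v)\big\rangle, \tag{1}$$
where $\lambda_t=-\beta\,\nabla\mathcal L(f_{\widehat\theta_t}(X^v))$ and $\beta=\alpha\eta$. We call $\lambda_t$ the *clean signal*. We consider the clipped rule of Zhang et al. and the normalized rule of Ren et al., with $0/0=0$:
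$$\text{(C)}\quad w_{t+1}=\operatorname{clip}_{[0,1]}(w_t+h_t),\qquad\qquad \text{(N)}\quad w_{t+1}=\frac{(h_t)_+}{\|(h_t)_+\|_1}.$$

**Classifier parameter update.** Set $\theta_{t+1}=\theta_t-\eta J(\theta_t)W_{t+1}u_t$.

A *run* is a trajectory of this iteration, under (C) or (N), driven by an **arbitrary sequence of nonzero vectors** $\lambda_t\in\mathbb R^m$. The signals may depend on all the data and on the past. Runs therefore cover different clean losses, schedules for $\alpha$, and minibatches of the clean set.

The condition $\lambda_t\ne0$ always holds for the logistic clean loss. For the squared clean loss it holds for all but countably many $\eta$, provided we use rule (C) with fixed $\beta>0$, $f_{\theta_0}=0$, and a model that is real-analytic in $\theta$. Indeed, for each $t$ and each of the finitely many clipping histories, $\lambda_t$ is analytic in $\eta$ and equals $\beta y^v\neq0$ at $\eta=0$.

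## 3 Theoretical Analysis

We assume throughout that the model is smooth.

**Assumption 1.** For each input $x$, the map $\theta\mapsto f_\theta(x)$ has a locally Lipschitz gradient.

**Wide neural networks.** A model is *$(R,\varepsilon)$-lazy with kernel $K$* if $f_{\theta_0}=0$ and
$$\big|\langle\nabla f_\theta(x),\nabla f_{\theta'}(x')\rangle-K(x,x')\big|\le\varepsilon$$
for all $x,x'\in X\cup X^v$ and all $\theta,\theta'$ within distance $R$ of $\theta_0$.

The *kernel model* is $f_\theta(x)=\langle\theta,K(\cdot,x)\rangle_{\mathcal H}$ with $\theta_0=0$, where $\mathcal H$ is the reproducing kernel Hilbert space of $K$. It is lazy for all $R$ and $\varepsilon$.

For any fixed $R$ and $\varepsilon$, the fully connected networks of Zhang et al. (2025) are lazy with probability tending to one as their width $\tilde d$ grows. Their initial tangent kernel converges to the NTK (Jacot et al., 2018; Lee et al., 2019). Moreover, with probability tending to one, on any fixed ball around $\theta_0$ their gradients are $O(1)$ and $O(\tilde d^{-1/4})$-Lipschitz (Zhai et al., 2023, Lemma 13).

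### 3.1 Learning Dynamics

Our main result is deterministic and makes no assumption on the labels.

**Theorem 1.** *In each of the following two cases there is a nonzero $\lambda\in\mathbb R^m$ such that*
$$\big(y_i-f_{\theta_\infty}(x_i)\big)\,g_\lambda(x_i)\le0\qquad\text{for all }i. \tag{2}$$
*In particular, every label endorsed by $g_\lambda$ is memorized.*

1. *(Any model.) A run converges to $\theta_\infty$, and $K(x,x')=\langle\nabla f_{\theta_\infty}(x),\nabla f_{\theta_\infty}(x')\rangle$ satisfies $K(X,X)\succ0$ and $\eta\|K(X,X)\|\le1$.*
2. *(Kernel regime.) $K$ is a fixed kernel with $K(X,X)\succ0$ and $\eta\|K(X,X)\|\le1$. The model is $(R,\varepsilon)$-lazy with kernel $K$, for suitable $R,\varepsilon>0$ that depend only on the values of $K$ on $X\cup X^v$. In this case every run has a limit $\theta_\infty$.*

The proof is in Appendix B. Its idea is clearest in the kernel model under rule (C). Put $k_i=K(x_i,X^v)\in\mathbb R^m$, and let $I$ be the set of examples whose limiting residual is nonzero. Their weights must tend to zero.

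If (2) fails for every $\lambda\neq0$, the vectors $u_i(\theta_\infty)k_i$ with $i\in I$ surround the origin. At late times there are then positive numbers $\pi_t^i$ with $\sum_{i\in I}\pi_t^iu_t^ik_i=0$. By (1),
$$\sum_{i\in I}\pi_t^ih_t^i=0\qquad\text{whatever the clean signal is.}$$
The meta-gradient can move weight among these examples, but it cannot remove it. Clipping at zero only adds weight. The drift of $\pi_t$ costs only a constant factor, because the trajectory has finite length. So the weights on $I$ cannot all vanish, which is a contradiction.

The conclusion is sharp. Take a kernel model with diagonal $K(X,X)$ and any $\lambda$ for which $g_\lambda$ has no zero on $X$. Use a large multiple of $\lambda$ as a constant signal in rule (C). The endorsed labels get weight one and the others get weight zero, so exactly the endorsed labels are memorized.

**Logistic training loss.** The same mechanism operates when the parameters diverge. For $l_i=\log(1+e^{-y_if_\theta(x_i)})$, the factor $-u_t^i$ in all three steps of Section 2 is replaced by $y_i/(1+e^{y_if_{\theta_t}(x_i)})$.

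**Proposition 1.** *Train a kernel model with the logistic loss, where $K(X,X)\succ0$ and $\eta\|K(X,X)\|\le1$. For every run there is $\lambda\ne0$ such that each label endorsed by $g_\lambda$ satisfies*
$$\limsup_{t\to\infty}\frac{y_if_{\theta_t}(x_i)}{1+\|\theta_t\|}\ge0 .$$

Thus the classifier cannot permanently overrule an endorsed label by a positive normalized margin. From here on the training loss is again the squared loss.

### 3.2 Data Distributions that Are Not Separated in Kernel Space

Let $(x_i,y_i^*)$ be i.i.d. from any distribution $P$, and flip each label independently with probability $p>0$. The kernel and the clean set are fixed, or independent of the training set. Define
$$\mathcal E=\inf_{\lambda\ne0}P\big(y^*g_\lambda(x)<0\big).$$
This is the error of the best classifier in the span of the clean kernel sections. It does not depend on the noisy data. Let $\mathrm{Mem}$ be the fraction of noisy labels memorized by $f_{\theta_\infty}$.

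**Theorem 2.** *Let $0<\delta<1/2$.*

1. *With probability at least $1-\delta$, every run covered by Theorem 1(2) satisfies*
$$\mathrm{Mem}\ \ge\ \mathcal E-C\sqrt{\frac{m+\log(1/\delta)}{pn}} .$$
2. *Suppose $P(g_\lambda(x)=0)=0$ for all $\lambda\ne0$. Let $\widehat\lambda\neq0$ minimize the number of errors $y^*g_\lambda(x)<0$ on $m'$ fresh clean examples. With probability at least $1-2\delta$, every such run satisfies*
$$P\big(\operatorname{sgn}g_{\widehat\lambda}(x)\ne y^*\big)\ \le\ \mathrm{Mem}+C\sqrt{\frac{m+\log(1/\delta)}{\min\{m',pn\}}}.$$

Suppose $pn\gg m/\tau^2$ and meta reweighting memorizes at most a fraction $\tau$ of the noise. By part 2, $O(m/\tau^2)$ clean examples and no noisy data already give test error $O(\tau)$. The sign assumption of Zhang et al. gives $\mathcal E=0$. Part 1 shows that some separation of this kind is necessary for filtering to last.

Memorization is sometimes harmless. The next result shows that the memorization forced by Theorem 2 can damage test performance.

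**Theorem 3.** *Let $d\ge3$ be odd and let $x$ be uniform on $[0,1]^d$. Let $y^*(x)$ be locally constant outside a closed null set. Use the kernel model with $K(x,x')=e^{-\|x-x'\|}$, a step size $\eta\le1/\|K(X,X)\|$, and a fixed set of $m$ distinct clean inputs.*

1. *For $0<\delta<1/2$ and all sufficiently large $n$, with probability at least $1-\delta$ every run satisfies*
$$\mathbb E_x\big(f_{\theta_\infty}(x)-y^*(x)\big)^2\ \ge\ c_d\,\delta^d\,(p\mathcal E)^{d+1},$$
*where $c_d>0$ depends only on $d$. For $d=3$, the same lower bound holds for the classification error of $f_{\theta_\infty}$.*
2. *If $y^*$ takes independent uniform signs on a partition into $Z$ equal subcubes, then $\mathbb E[\mathcal E]\ge\frac12-C\sqrt{m/Z}$.*

The bound in part 1 does not decrease with $n$. By contrast, for $p<1/2$, thresholded ridge regression with the same kernel and a suitable ridge is consistent without any clean set (Steinwart and Christmann, 2008). So the kernel can learn the task from the noisy data, but meta reweighting run to convergence does not. Both theorems are proved in Appendix D.

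## 4 Revisiting Meta Reweighting with Learned Features

Theorem 1(1) leaves a way around the barrier. The certificate (2) uses the final tangent kernel, and the noisy data may have shaped that kernel. We now prove that this can remove the barrier completely.

**Data.** Let $x$ be uniform on $\{\pm1\}^d$, and let $y^*(x)=x_{k^*}$ for an unknown coordinate $k^*$. Training labels are flipped independently with probability $p\in(0,1/2)$. The clean set is an independent sample.

**Model and algorithm.** Use the two-layer diagonal network
$$f_\theta(x)=\sum_{k=1}^da_kb_kx_k,\qquad\text{initialized at } a_k=\sigma,\ b_k=0 .$$
Train it with the pseudo update, rule (C), $w_0^i=1/2$, and any fixed $\beta>0$. The clean loss is $\mathcal L=\sum_j\log(1+e^{-y_j^vf(x_j^v)})$.

**Theorem 4.** *Let $m\ge1$, $0<\delta<1/2$, $n\ge C(1-2p)^{-2}\log(d/\delta)$, and $d\ge C(n+m)$. With probability at least $1-\delta$ over the data, both of the following hold.*

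1. *(Large initialization.) For all sufficiently large $\sigma$ and all $0<\eta\le1/(nd\sigma^2)$, the run converges and*
$$\mathrm{Mem}\ \ge\ \frac12-C\sqrt{\frac{m+\log(1/\delta)}{pn}} .$$
2. *(Small initialization.) Fix $0<\eta\le1/(30n)$ and $\tau>0$. For all sufficiently small $\sigma>0$ there is a time $T$ such that, for all $t\ge T$, every noisy example has weight zero and $\max_x|f_{\theta_t}(x)-y^*(x)|\le\tau$.*

*Moreover, if $k^*$ is uniform, every learner that sees only the clean set has expected test error at least $\frac12-\frac12\sqrt{2^m/d}$.*

For fixed $p$ and $\delta$, the dimension may be exponential in $n$. Then both kernel-regime filtering and learning from the clean set alone require $m=\Omega(n)$. With small initialization, $m=1$ suffices and filtering never ends.

The proof, in Appendix E, follows three phases. At first the tangent kernel is so small that the weights barely move, and the noisy labels amplify the relevant coordinate. Once this coordinate dominates the tangent kernel, one clean example identifies every noisy label. Finally, a potential function keeps the learned kernel in place forever.

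## 5 Conclusions

In the kernel regime, meta reweighting run to convergence rejects only labels that one classifier built on the clean inputs fails to endorse. Its ability to filter is therefore bounded by what a comparable amount of clean data achieves alone. With feature learning, the same update can turn one clean example into a perfect filter. This is consistent with the choice of Zhang et al. (2025) to use penultimate-layer features in their surrogate method, although we do not analyze that method.

Our negative results concern the limit of full-batch training with one free weight per example and no explicit regularization. They do not cover early stopping or shared weighting networks such as Meta-Weight-Net. We do not quantify the required width or the time to memorization. Theorem 4(2) is proved for the logistic clean loss, and we leave the squared clean loss open.

## A Previous Studies

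**Theory of learned reweighting.** The closest works are Zhang et al. (2025) and Zhai et al. (2023), discussed in Section 1. Formula (1) is the coupling between training and clean residuals identified in the former. Shu et al. (2019) prove convergence to stationary points, which does not determine which labels are fitted.

Ivanova and Ablin (2023) use a low-rank structure of the hypergradient to explain sparse weights when the inner problem is strongly convex. There the relevant dimension is the number of parameters. Here it is the size of the clean set, and it prevents weights from vanishing.

Vicol et al. (2022) study the implicit bias of warm starts, including overfitting of the validation set. Das et al. (2026) exhibit failures of one-step lookahead in data mixing. Du et al. (2026) study the concentration of weights produced by a meta-network. To our knowledge, no earlier work bounds the memorized noise from below in terms of the clean set.

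**Tools.** Finite length of sequences of relaxed projections is due to Güntürk and Thao (2019). Lemma 1 is a Lyapunov version for simultaneous updates that tolerates a changing kernel. Lemma 3 uses the classical fact that a positively spanning family has a strictly positive linear dependence.

The bump-function argument for Theorem 3 follows Rakhlin and Zhai (2019), Buchholz (2022), and Haas et al. (2023). The use of initialization scale in diagonal networks, their multiplicative dynamics, and entropy-type potentials come from work on unweighted training (Vaškevičius et al., 2019; Woodworth et al., 2020).

## B Proof of Theorem 1

### B.1 Finite Length

**Lemma 1.** *Let $\mathbf K\in\mathbb R^{n\times n}$ be positive definite. There is a Lipschitz function $\Psi:\mathbb R^n\to\mathbb R$ with $\Psi(0)=0$ and $\Psi(u)\ge\|u\|$ such that*
$$\Psi(u-\mathbf KDu)\le\Psi(u)-\|Du\|$$
*for every $u$ and every diagonal $D$ with entries in $[0,1/\|\mathbf K\|]$.*

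*Proof.* We use induction on $n$, with $\Psi=0$ for $n=0$. For $S\subsetneq[n]$, let $\Psi_S$ be the function for the principal submatrix $\mathbf K_S$. Note that $\|\mathbf K_S\|\le\|\mathbf K\|$. Let $L_0\ge1$ be a common Lipschitz constant, so that
$$\|u_S\|\le\Psi_S(u_S)\le L_0\|u_S\|.$$
Put $\|u\|_*=(u^\top\mathbf K^{-1}u)^{1/2}$. Choose $a>0$ with $anL_0^n\|u\|_*\le\|u\|/2$ for all $u$, and define
$$F(u)=\min_{S\subsetneq[n]}\Big\{a(n-|S|)\|u\|_*+L_0^{-|S|}\Psi_S(u_S)\Big\}.$$
Fix $u\ne0$ and a minimizing $S$. We claim that
$$|u_i|\ge a\|u\|_*\qquad\text{for all }i\notin S. \tag{3}$$
If $|S|\le n-2$, comparison with $S\cup\{i\}$ gives
$$a\|u\|_*\le L_0^{-|S|}\big(\|u_{S\cup\{i\}}\|-\|u_S\|\big)\le|u_i|.$$
If $|S|=n-1$, comparison with $\emptyset$ gives $\|u_S\|\le anL_0^n\|u\|_*\le\|u\|/2$. Hence $|u_i|\ge\|u\|/2\ge a\|u\|_*$. This proves (3).

Let $v=Du$ and $u^+=u-\mathbf Kv$. The bound on $D$ gives $v^\top\mathbf Kv\le v^\top u$, and therefore
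$$\|u^+\|_*^2\le\|u\|_*^2-v^\top u. \tag{4}$$
Each $v_iu_i$ is nonnegative, so (3) gives $v^\top u\ge a\|u\|_*\|v_{S^c}\|$. Thus
$$\|u^+\|_*\le\|u\|_*-\tfrac a2\|v_{S^c}\|.$$

Next, $u_S^+=u_S-\mathbf K_Sv_S-\mathbf K_{S,S^c}v_{S^c}$. Use the same $S$ in the minimum defining $F(u^+)$. The induction hypothesis gives
$$F(u^+)\le F(u)-L_0^{-n}\|v_S\|+L_0\|\mathbf K\|\,\|v_{S^c}\|.$$
So $\Psi=L_0^nF+B\|\cdot\|_*$ has all the required properties when $B$ is large enough. ∎

**Lemma 2.** *In both cases of Theorem 1, the vectors $v_t=\eta W_{t+1}u_t$ satisfy $\sum_t\|v_t\|<\infty$. The sequences $\theta_t$ and $\widehat\theta_t$ have finite length and a common limit. In case 2, this limit is within distance $R$ of $\theta_0$.*

*Proof.* Apply Lemma 1 to $\mathbf K=K(X,X)$, and let $L\ge1$ be a Lipschitz constant of $\Psi$. Call a ball *good* if $\|J(\theta)^\top J(\theta')-\mathbf K\|\le1/(2L)$ for all $\theta,\theta'$ in it. On a good ball, $\|J\|\le M:=(\|\mathbf K\|+1)^{1/2}$.

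Suppose $\theta_t$ and $\theta_{t+1}$ lie in a good ball. Integrating along the segment between them gives $u_{t+1}=u_t-\mathbf Kv_t+e_t$ with $\|e_t\|\le\|v_t\|/(2L)$. Hence
$$\Psi(u_{t+1})\le\Psi(u_t)-\tfrac12\|v_t\|. \tag{5}$$

In case 1, a small ball around $\theta_\infty$ is good and contains all late iterates. Summing (5) gives $\sum_t\|v_t\|<\infty$.

In case 2, take $R=2ML\sqrt n+1$ and $\varepsilon\le1/(2Ln)$. The ball of radius $R$ around $\theta_0$ is then good. Suppose it contains $\theta_0,\dots,\theta_t$. Lemma 1 gives $\|v_t\|\le\Psi(u_t)$. Together with (5) at the earlier steps, this yields
$$\sum_{s\le t}\|v_s\|\le2\Psi(u_0)\le2L\sqrt n.$$
So $\theta_{t+1}$ also lies in the ball. By induction the bound holds for every $t$.

In both cases $\theta_t$ has finite length, and hence so does $u_t$. Finally,
$$\widehat\theta_t-\theta_t=-J(\theta_t)\big(v_{t-1}+\eta W_t(u_t-u_{t-1})\big)$$
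is absolutely summable. The choice $\widehat\theta_t=\theta_t$ is immediate. ∎

### B.2 Conservation of Weight

**Lemma 3.** *Suppose $h_t^i=\langle q_t^i,\lambda_t\rangle$, where the vectors $q_t^i\in\mathbb R^m$ are bounded and $\lambda_t\ne0$. Let $I\subseteq[n]$ be such that $\sum_t\|q_{t+1}^i-q_t^i\|<\infty$ for each $i\in I$, and let $q^i$ be the limits. Suppose that for every $\lambda\ne0$, some $i\in I$ has $\langle q^i,\lambda\rangle>0$. Then under either rule,*
$$\liminf_{t\to\infty}\sum_{i\in I}w_t^i>0 .$$

*Proof.* By compactness of the unit sphere, there is $\kappa>0$ such that for all large $t$,
$$\max_{i\in I}h_t^i\ge\kappa\|\lambda_t\|>0. \tag{6}$$
Also $\|h_t\|_1=O(\|\lambda_t\|)$. This proves the lemma for rule (N).

For rule (C), let $Q_t$ and $Q$ have columns $q_t^i$ and $q^i$ for $i\in I$. The cone generated by the $q^i$ is all of $\mathbb R^m$, since otherwise a separating hyperplane would contradict the hypothesis. So $Q$ has rank $m$. Writing $-\sum_{i\in I}q^i$ as a nonnegative combination of the $q^i$ gives a vector $\pi$ with positive entries and $Q\pi=0$.

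For large $t$, define
$$\pi_t=\pi-Q_t^\top(Q_tQ_t^\top)^{-1}Q_t\pi .$$
Then $Q_t\pi_t=0$ and $\pi_t\to\pi$. Since $\pi_t$ is a smooth function of $Q_t$ near $Q$, we also have $\sum_t\|\pi_{t+1}-\pi_t\|<\infty$. Therefore there are $t_0$, $\pi_*>0$, and a summable sequence $\delta_t\in[0,1/2]$ such that, for $t\ge t_0$ and $i\in I$, inequality (6) holds and
$$\pi_t^i\ge\pi_*,\qquad\pi_{t+1}^i\ge(1-\delta_t)\pi_t^i .$$

Put $V_t=\sum_{i\in I}\pi_t^iw_t^i$. If some weight in $I$ is clipped at one in step $t$, then $V_{t+1}\ge\pi_*$. Otherwise $w_{t+1}^i\ge w_t^i+h_t^i$ on $I$, so
$$V_{t+1}\ge(1-\delta_t)\big(V_t+\lambda_t^\top Q_t\pi_t\big)=(1-\delta_t)V_t .$$
By (6), $V_{t_0+1}>0$. Hence for all $t>t_0$,
$$V_t\ge\min\{\pi_*,V_{t_0+1}\}\prod_{s>t_0}(1-\delta_s)>0 .$$
The $\pi_t$ are bounded, so the lemma follows. ∎

### B.3 The Certificate

Let $K_\infty$ be the tangent kernel at $\theta_\infty$, and let $I=\{i:u_i(\theta_\infty)\ne0\}$. Since $v_t\to0$, we have $w_t^i\to0$ for $i\in I$.

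By (1), $h_t^i=\langle q_t^i,\lambda_t\rangle$, where $q_t^i$ is a locally Lipschitz function of $(\theta_t,\widehat\theta_t)$. By Lemma 2, it has finite variation and converges to $-u_i(\theta_\infty)K_\infty(x_i,X^v)$. The conclusion of Lemma 3 is false for $I$, so its last hypothesis must fail. Thus there is a unit vector $\lambda$ with
$$\big(y_i-f_{\theta_\infty}(x_i)\big)\,K_\infty(x_i,X^v)\lambda\le0 \tag{7}$$
for all $i\in I$. For $i\notin I$, (7) is trivial. This proves case 1.

For case 2, define for each $s\in\{-1,0,1\}^n$
$$\Gamma(s)=\min_{\|\lambda\|=1}\max_i\ s_iK(x_i,X^v)\lambda .$$
The function $\Gamma$ takes finitely many values. Decrease $\varepsilon$ so that $\varepsilon\sqrt m$ is smaller than each positive one.

Take $s_i=\operatorname{sgn}(y_i-f_{\theta_\infty}(x_i))$. The entries of $K_\infty(X,X^v)-K(X,X^v)$ are at most $\varepsilon$ in absolute value, so (7) gives $\Gamma(s)\le\varepsilon\sqrt m$. Hence $\Gamma(s)\le0$, which is (2). ∎

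## C Proof of Proposition 1

Write $z_t^i=y_if_{\theta_t}(x_i)$ and $c_t^i=1/(1+e^{z_t^i})$. Then $h_t^i=\langle q_t^i,\lambda_t\rangle$ with $q_t^i=c_t^iy_iK(x_i,X^v)$. Let $I$ be the set of indices for which the stated $\limsup$ is negative.

**Finite variation.** Let $A_t=\eta\sum_{s<t}\sum_iw_{s+1}^ic_s^i$. The iterate $\theta_t$ is a nonnegative combination of the linearly independent vectors $y_iK(\cdot,x_i)$, with coefficients summing to $A_t$. So $\|\theta_t\|$ is at least a positive multiple of $A_t$. It follows that $z_t^i\le-\kappa A_t$ for some $\kappa>0$, all $i\in I$, and all large $t$.

Also $|z_{t+1}^i-z_t^i|=O(A_{t+1}-A_t)$. Hence, for $i\in I$,
$$|c_{t+1}^i-c_t^i|=O\big(e^{-\kappa A_t}(A_{t+1}-A_t)\big).$$
This is summable, because $A_t$ is nondecreasing with increments at most $\eta n$. So $q_t^i$ has finite variation, and $\lim_tc_t^i\ge1/2$.

**Small total weight.** Fix $T\geq2$. Choose $\bar\theta$ with $y_if_{\bar\theta}(x_i)=\log T$ for all $i$ and $\|\bar\theta\|=O(\log T)$. We have $l_i(\bar\theta)\le1/T$ and $(c_t^i)^2\le l_i(\theta_t)$. Convexity and the bound on $\eta$ give
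$$\|\theta_{t+1}-\bar\theta\|^2\le\|\theta_t-\bar\theta\|^2-\eta\sum_iw_{t+1}^il_i(\theta_t)+2\eta n/T .$$
For $i\in I$ and large $t$, $l_i(\theta_t)\ge\log2$. Summing gives $\sum_{t<T}\sum_{i\in I}w_{t+1}^i=O(\log^2T)$. Hence $\liminf_t\sum_{i\in I}w_t^i=0$.

By Lemma 3, some $\lambda\ne0$ satisfies $y_ig_\lambda(x_i)\le0$ for all $i\in I$. ∎

## D Proofs of Theorems 2 and 3

### D.1 Memorization

The sets $\{(x,y^*):y^*g_\lambda(x)<0\}$ are preimages of homogeneous halfspaces in $\mathbb R^m$, so their VC dimension is at most $m$. We use the following standard bound (Vershynin, 2018, Section 8.3, together with McDiarmid's inequality). On $N$ i.i.d. points, with probability at least $1-\delta/2$, all their empirical frequencies are within $C\sqrt{(m+\log(1/\delta))/N}$ of their probabilities.

Part 1 of Theorem 2 is vacuous unless $pn$ exceeds a large multiple of $\log(1/\delta)$. In that case there are $N\ge pn/2$ noisy examples with probability at least $1-\delta/2$. Conditionally on the flips, their pairs $(x_i,y_i^*)$ are i.i.d. from $P$.

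A noisy label is endorsed by $g_\lambda$ exactly when $y_i^*g_\lambda(x_i)<0$. So every $\lambda\ne0$ endorses at least a fraction $\mathcal E-C\sqrt{(m+\log(1/\delta))/(pn)}$ of the noisy labels. Theorem 1 now gives part 1.

Apply the same bound to the fresh sample. It shows that $g_{\widehat\lambda}$ has error at most $\mathcal E+C\sqrt{(m+\log(1/\delta))/m'}$. Combining this with part 1 gives part 2. ∎

### D.2 Test Error

In the proof of part 1, constants may depend on $d$. Assume $\kappa:=p\mathcal E>0$. The space $\mathcal H$ is the Sobolev space $H^s(\mathbb R^d)$ with the integer $s=(d+1)/2$, up to equivalence of norms. Write $f=f_{\theta_\infty}$.

**Norm bound.** Let $\bar f$ be the minimum-norm interpolant of the observed labels. The iterates and $\bar f$ lie in the span of the training kernel sections, so $\|f_{\theta_t}-\bar f\|_{\mathcal H}=\|u_t\|_*$. By (4), this is nonincreasing. Thus $\|f\|_{\mathcal H}\le2\|\bar f\|_{\mathcal H}$ for every run.

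Let $\rho_i=\min\{1,\min_{j\ne i}\|x_i-x_j\|\}$. Interpolating with disjoint smooth bumps of radii $\rho_i/2$ gives
$$\|\bar f\|_{\mathcal H}^2\le C\sum_i\rho_i^{d-2s}=C\sum_i\rho_i^{-1}.$$
Since $\Pr(\rho_i\le t)\le Cnt^d$ and $d>1$, we have $\mathbb E\rho_i^{-1}\le Cn^{1/d}$. By Markov's inequality, with probability at least $1-\delta/3$,
$$\|\nabla^sf\|_{L^2}^2\le Cn^{1+1/d}/\delta. \tag{8}$$

**Many regular balls.** By Section D.1, for large $n$ and with probability at least $1-\delta/3$, every run memorizes at least $\kappa n/4$ noisy labels. Fix a small constant $c_0$, and then a sufficiently small constant $c_1$. Put $r=c_1\delta\kappa\,n^{-1/d}$ and $B_i=B(x_i,r)$.

Discard $i$ if another training input lies within $2r$ of $x_i$, if $B_i$ leaves the cube, or if $y^*$ is not constant on $B_i$. Each index is discarded with probability at most $C(c_1\delta\kappa)^d+o(1)$. So for large $n$, with probability at least $1-\delta/3$, at most $\kappa n/16$ indices are discarded.

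The remaining balls are disjoint. Discard also those with $r\|\nabla^sf\|_{L^2(B_i)}^2>c_0$. By (8), there are at most $Cc_1\kappa n/c_0\le\kappa n/16$ of them. At least $\kappa n/8$ balls centered at memorized noisy examples remain.

**Error on each ball.** On such a ball, $|f(x_i)-y_i^*|\ge2$. The rescaled Sobolev inequality gives
$$4\le Cr^{-d}\|f-y^*\|_{L^2(B_i)}^2+Cr\|\nabla^sf\|_{L^2(B_i)}^2 .$$
For small $c_0$, the ball therefore contributes at least $cr^d$ to the squared error. Summing gives $c\kappa nr^d\ge c_d\delta^d\kappa^{d+1}$.

If $d=3$, then $s=2$. The Sobolev and Poincaré inequalities give an affine function $A$ with
$$\sup_{B_i}|f-A|\le Cr^{1/2}\|\nabla^2f\|_{L^2(B_i)}\le1/4.$$
Since $y_iA(x_i)\ge3/4$, we have $y_iA\ge3/4$ on at least half of $B_i$. On that half $y_if\ge1/2$, so $f$ misclassifies it. Summing over the balls completes part 1.

**Random cell labels.** For $\lambda\ne0$, the function $g_\lambda$ is not identically zero, because $K$ is strictly positive definite. It is analytic on the connected set $\mathbb R^d\setminus X^v$, so its zero set is null.

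Let $e_1,\dots,e_Z$ be the cell labels, and let $z_k$ be an independent uniform point of cell $k$. Then
$$1-2\mathcal E=\sup_{\lambda\ne0}\mathbb E_z\frac1Z\sum_ke_k\operatorname{sgn}g_\lambda(z_k)\le\mathbb E_z\sup_{\lambda\ne0}\frac1Z\sum_ke_k\operatorname{sgn}g_\lambda(z_k).$$
Here we may take $\operatorname{sgn}0=1$. The expectation of the right side over $e$ is a Rademacher complexity of a class of VC dimension at most $m$. It is therefore at most $C\sqrt{m/Z}$, which proves part 2. ∎

## E Proof of Theorem 4

By symmetry, take $k^*=1$ in Sections E.1 and E.2. Put
$$\gamma=1-2p,\qquad s_i=y_iy_i^*,\qquad z_{ik}=y_i^*x_{ik},\qquad z_{jk}^v=y_j^vx_{jk}^v.$$
Note that $z_{i1}=z_{j1}^v=1$.

With probability at least $1-\delta$, two events hold. First, by Hoeffding's inequality,
$$\sum_is_i\ge\tfrac34\gamma n,\qquad\Big|\sum_is_iz_{ik}\Big|\le\tfrac18\gamma n\quad(k\ge2). \tag{9}$$
Second, the $d\times(n+m)$ matrix of all inputs has smallest singular value at least $\sqrt d/2$ (Vershynin, 2018, Theorem 4.6.1). After adjusting constants, we may also assume the event of Theorem 2(1) for the linear kernel.

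### E.1 Large Initialization

Use the parameter $\vartheta=\sigma\theta$. The iteration becomes a run with step size $\sigma^2\eta\le1/(nd)$ and signals $\sigma^2\lambda_t$. On any ball of fixed radius around $\vartheta_0$,
$$\nabla_\vartheta f(x)=\sigma^{-1}(b\odot x,\ a\odot x)\longrightarrow(0,x)$$
uniformly as $\sigma\to\infty$. So for large $\sigma$ the model is lazy with $K(x,x')=\langle x,x'\rangle$. We have $K(X,X)\succ0$ and $\|K(X,X)\|\le nd$, so Theorems 1 and 2 apply.

It remains to bound $\mathcal E$. For a unit vector $\lambda$, let $v=\sum_j\lambda^jx_j^v$. Then $\|v\|_\infty\le\sqrt m$ and $\|v\|\ge\sqrt d/2$. The variable $y^*g_\lambda(x)$ is distributed as $v_1+\sum_{k\ge2}v_ke_k$, where the $e_k$ are independent uniform signs. The Berry–Esseen theorem gives $\mathcal E\ge1/2-C\sqrt{m/d}$. Since $d\ge pn$, part 1 follows.

### E.2 Small Initialization

Let $\xi_k=a_k+b_k$ and $\zeta_k=a_k-b_k$. Both start at $\sigma$, and $f(x)=\frac14\sum_k(\xi_k^2-\zeta_k^2)x_k$. With $\mu_i=y_i^*f(x_i)$, the classifier update is
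$$\xi_k\leftarrow\xi_k(1+\eta G_k),\qquad\zeta_k\leftarrow\zeta_k(1-\eta G_k),\qquad G_k=\sum_iw_{t+1}^i(s_i-\mu_i)z_{ik}. \tag{10}$$
The pseudo update is the same with $w_t$ in place of $w_{t+1}$. Formula (1) becomes
$$h^i=\beta(s_i-\mu_i)\sum_j\nu_jH_{ij},\qquad H_{ij}=\frac12\sum_k\big(\xi_k\widehat\xi_k+\zeta_k\widehat\zeta_k\big)z_{ik}z_{jk}^v,$$
where $\nu_j=1/(1+e^{y_j^vf_{\widehat\theta}(x_j^v)})\in(0,1)$.

Define the signal and nuisance sizes
$$S=\xi_1^2/4,\qquad N=\zeta_1^2+\sum_{k\ge2}(\xi_k^2+\zeta_k^2).$$
For all $x$, $|y^*(x)f(x)-S|\le N/4$.

Whenever $\xi_1^2+N\le8$, we have $|f|\le2$ and $|\eta G_k|\le3\eta n\le0.1$. The same bound holds in the pseudo update. In this region, therefore,
$$|h^i|\le3\beta m(\xi_1^2+N),\qquad H_{ij}\ge0.45\,\xi_1^2-0.55\,N. \tag{11}$$

**Early phase.** Put $\omega=\gamma/32$ and $\Lambda=\eta\gamma n/8$. We will choose $\varepsilon_0\in(0,1/2)$ independently of $\sigma$. Let $T_0$ be the first time with $\xi_1>\varepsilon_0$. We claim that at every step $t<T_0$,
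$$|w_{t+1}^i-\tfrac12|\le\omega,\qquad\eta G_1\ge2\Lambda,\qquad|\eta G_k|\le\Lambda\quad(k\ge2). \tag{12}$$

Suppose this holds at all earlier steps. Then $\xi_1$ has grown by a factor of at least $1+2\Lambda$ per step, so $t\le\log(\varepsilon_0/\sigma)/\log(1+2\Lambda)$. Also $N(t')\le2d\sigma^2(1+\Lambda)^{2t'}$ for $t'\le t$. Let $\chi=\log(1+\Lambda)/\log(1+2\Lambda)<1$. Summing the two geometric series gives
$$\sum_{t'\le t}\big(\xi_1(t')^2+N(t')\big)\le C_1\big(\varepsilon_0^2+\sigma^{2-2\chi}\big),$$
where $C_1$ does not depend on $\varepsilon_0$ or $\sigma$.

Choose $\varepsilon_0$, and then $\sigma$, so that the right side is at most $\omega/(1+3\beta m)$. Then $|\mu_i|\le\omega$, and (11) gives $|w_{t+1}^i-1/2|\le\omega$. So each $G_k$ is within $2\omega n=\gamma n/16$ of $\frac12\sum_is_iz_{ik}$. Now (9) gives (12), completing the induction.

Hence $T_0$ is finite and $N(T_0)=O(\sigma^{2-2\chi})$. As $\sigma\to0$, the distance from the state $(\xi,\zeta,w)$ at time $T_0$ to the compact set
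$$\mathcal C=\big\{\varepsilon_0\le\xi_1\le2\varepsilon_0,\ \ N=0,\ \ |w^i-\tfrac12|\le\omega\text{ for all }i\big\}$$
tends to zero.

**Filtering phase.** Consider a trajectory started in $\mathcal C$. By (10), $N$ remains zero, so $\mu_i=S$ for all $i$. Let $U_+$ and $U_-$ be the total weights of the correctly labeled and the noisy training examples. Then
$$G_1=U_+(1-S)-U_-(1+S).$$
The condition $0<\xi_1<2$ persists. Indeed, $|\eta G_1|\le0.1$ preserves positivity, and $G_1\le n(1-S)$ gives
$$2-\xi_1(1+\eta G_1)\ge(2-\xi_1)(1-2\eta n)>0.$$

By (11), the weights of correctly labeled examples never decrease, and noisy weights never increase. By (9), $U_+-U_-\ge\gamma n/4$ initially, and hence always. So $G_1>0$ whenever $S<\gamma/4$. It follows that $\xi_1\ge\min\{\varepsilon_0,0.9\sqrt\gamma\}$ at all times.

The $\nu_j$ are bounded below as well. By (11), each noisy $h^i$ is at most a fixed negative number, so the noisy weights reach zero in finitely many steps. After that, $G_1\ge\gamma n(1-S)/4$, and so $S\to1$.

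Define the nonnegative potential
$$\Phi=(S-1-\log S)+N/4 .$$
Choose $\tau'\in(0,1/50]$ so small that $\Phi\le\tau'$ implies $|S-1|+N/4\le\tau$. Let
$$\mathcal T=\{\xi_1>0,\ \ \Phi\le\tau',\ \ w^i=0\text{ for all noisy }i\}.$$

Every trajectory from $\mathcal C$ has a step at which $w^i+h^i<0$ for all noisy $i$, and whose resulting state has $\xi_1>0$ and $\Phi<\tau'$. The iteration is continuous and does not depend on $\sigma$. So the initial states that have such a step form an open set containing $\mathcal C$. For small $\sigma$, this set contains the state at time $T_0$. The actual run therefore enters $\mathcal T$.

**Post-filtering phase.** We show that the run never leaves $\mathcal T$. In $\mathcal T$ we have $0.8\le S\le1.22$ and $N\le0.08$. So (11) applies and gives $H_{ij}>0$, and also $\mu_i>0$. Each noisy $h^i$ is negative, so the noisy weights stay at zero.

Put $E=\sum_iw_{t+1}^i(1-\mu_i)^2$. Only correctly labeled examples contribute to $G_k$. By Cauchy–Schwarz, $G_k^2\le nE$. Moreover,
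$$\sum_kG_k\frac{\xi_k^2-\zeta_k^2}4-G_1=\sum_iw_{t+1}^i(1-\mu_i)(\mu_i-1)=-E .$$
Using (10) and $\log(1+x)\ge x-x^2$ for $|x|\le0.1$, we obtain
$$\Phi_{t+1}-\Phi_t\le-2\eta E+\eta^2\max_kG_k^2\,\Big(\frac{\xi_1^2+N}4+2\Big)\le-2\eta E+4\eta^2nE\le0 .$$
Thus $\mathcal T$ is invariant. On $\mathcal T$, $\max_x|f(x)-y^*(x)|\le|S-1|+N/4\le\tau$. This proves part 2.

### E.3 The Clean Set Alone

Given the clean set, $k^*$ is uniform on the set $A$ of coordinates that agree with all $m$ labels. For a fresh input $x$, the posterior mean of its label is $|A|^{-1}\sum_{k\in A}x_k$. The expected absolute value of this mean is at most $|A|^{-1/2}$. So the Bayes error is at least $\frac12-\frac12|A|^{-1/2}$.

Finally, $|A|-1$ is binomial with parameters $d-1$ and $2^{-m}$, which gives $\mathbb E|A|^{-1}\le2^m/d$. Jensen's inequality completes the proof. ∎
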